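\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\,\triangleq\,}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Usm}{\mathfrak{U}_{\mathrm{SM}}}
\newcommand{\Lyap}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tc}{\breve\tau}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\title{\Large On the Length of Transfinite Policy Iteration
for Controlled Diffusions with Near-Monotone Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

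\begin{abstract}
We determine how many steps transfinite policy iteration can take for
nondegenerate controlled diffusions under the average cost criterion with
bounded near-monotone running cost. In each dimension $d\ge2$ there is a single
model, with two actions, constant diffusion matrix and smooth bounded data, in
which every countable ordinal is the exact number of steps needed to reach the
optimal value from some initial control. In this model the set of initial
controls from which the optimal value is reached is not Borel. In dimension one
the ordinary iteration always converges to the optimal value.
\end{abstract}

\section{Introduction}

Under a near-monotone running cost, policy iteration for the ergodic control of
a diffusion produces a non-increasing sequence of average costs, but it is not
clear that the limit is optimal. Arapostathis \cite[Section~IV]{Ari} proposed to
restart the algorithm from its limit and to continue through the ordinals, and
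he observed that this recursion stops at some countable ordinal. We ask which
ordinals occur. In dimension two or higher all of them do, already for one model
with two actions and smooth bounded data.

The setting is that of \cite{Ari}. The state $X$ takes values in $\RR^d$ and
satisfies
\begin{equation}\label{E-sde}
\D X_t=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t\,,
\end{equation}
where $W$ is a standard Wiener process and $U$ is a non-anticipative control
with values in a compact metric space $\Act$. The hypotheses on the data are
listed in Section~\ref{S-data}. For a running cost $c\ge0$, let $\varrho^*$ be
the infimum over all such controls of
\begin{equation}\label{E-avg}
\limsup_{t\to\infty}\;\frac1t\int_0^t\Exp\bigl[c(X_{t'},U_{t'})\bigr]\,\D t'\,.
\end{equation}
The cost is \emph{near-monotone} if
$\varrho^*<M^*\df\liminf_{\abs{x}\to\infty}\min_u c(x,u)$.
Throughout the paper $c$ is bounded and near-monotone. With
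$a=\frac12\sigma\sigma^{\mathsf T}$ and
$L^u=a^{ij}\partial_{ij}+b^i(\cdot,u)\partial_i$, the
Hamilton--Jacobi--Bellman (HJB) equation reads
\begin{equation}\label{E-HJB}
\min_{u\in\Act}\;\bigl[L^uV(x)+c(x,u)\bigr]=\varrho\,.
\end{equation}
A \emph{selector for} a function $V$ is a measurable map $v\colon\RR^d\to\Act$
such that $v(x)$ minimizes $b(x,\cdot)\cdot\nabla V(x)+c(x,\cdot)$ for each $x$.
For a stable stationary Markov control $v$ we write $\beta(v)$ for its average
cost and $\Psi^v$ for its relative value function (see Section~\ref{S-Markov}).

\subsection{The transfinite recursion}

\begin{defn}\label{D-PIA}
Let $v_0$ be stable with $\beta(v_0)<M^*$. The \emph{transfinite policy
iteration} of \cite{Ari} generates controls $v_\xi$, indexed by countable
ordinals, and the pairs $(V_\xi,\varrho_\xi)\df(\Psi^{v_\xi},\beta(v_\xi))$, by
the following rules:
\begin{enumerate}
\item $v_{\xi+1}$ is any selector for $V_\xi$;
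\item if $\lambda$ is a limit ordinal, then $v_\lambda$ is any selector for the
locally uniform limit $\hat V_\lambda\df\lim_{\xi<\lambda}V_\xi$.
\end{enumerate}
The \emph{length} of the recursion is the least $\xi$ with
$\varrho_{\xi+1}=\varrho_\xi$, and this number $\varrho_\xi$ is its
\emph{terminal value}.
\end{defn}

The steps with finite index form the ordinary policy iteration algorithm (PIA).
Its iterates converge to a solution of \eqref{E-HJB}; see \cite{Meyn} for Markov
chains and \cite{OneFest} for diffusions. This does not settle optimality, since
\eqref{E-HJB} can have solutions bounded below with $\varrho>\varrho^*$
\cite[Section~3.8.1]{book}. Convergence to $\varrho^*$ is known under additional
Lyapunov, growth or uniform recurrence conditions \cite{Meyn,ABK,AMV}, and the
possibility of failure without them is discussed in \cite{Ari,ABK}. For
multichain models with finitely many states and compact action sets, failure was
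exhibited by Dekker \cite{Dekker}. Transfinite \emph{value} iteration for total
cost problems on Borel spaces is studied in \cite{MS,Yu}. We know of no earlier
result on which lengths the recursion in Definition~\ref{D-PIA} can have.

\subsection{The possible lengths}

Let $\Usm$ denote the set of stationary Markov controls, with the topology of
Markov controls \cite[Section~2.4]{book}. For $\Act=\{0,1\}$ this is the
weak$^*$ topology of $L^\infty(\RR^d)$. Our main result is as follows.

\begin{thm}\label{T-main}
Let $d\ge2$, $\Act=\{0,1\}$ and $\sigma=\sqrt2\,I$. There exist a drift $b$ and
a running cost $c$ independent of the control, both smooth in $x$ and bounded
together with each of their derivatives, such that every $v\in\Usm$ is stable
with $\beta(v)<M^*$, and the following hold.
\begin{enumerate}
\item[(a)] For every countable ordinal $\alpha$ there is an initial control from
which, whichever selectors are used, the recursion is well defined, has length
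exactly $\alpha$, and has terminal value $\varrho^*$.
\item[(b)] The set of initial controls from which the terminal value is
$\varrho^*$ is not a Borel subset of $\Usm$. This is so whether the terminal
value is required for some or for every choice of selectors.
\end{enumerate}
\end{thm}

Thus no countable ordinal bounds the length, even when the model is fixed. The
restriction on the dimension is sharp.

\begin{thm}\label{T-1d}
Let $d=1$, let the data satisfy the assumptions of Section~\ref{S-data}, and let
$c$ be bounded and near-monotone. From every stable $v_0$ with $\beta(v_0)<M^*$
the ordinary PIA satisfies $\varrho_k\downarrow\varrho^*$. Moreover
$\varrho_{k+1}=\varrho_k$ only if $\varrho_k=\varrho^*$.
\end{thm}

\begin{rem}
It is asserted in \cite{Ari} that for bounded costs the terminal value is always
$\varrho^*$. By Theorem~\ref{T-main}\,(b) this assertion, and the verification
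theorem on which it rests, do not hold for $d\ge2$. We return to this in
Section~\ref{S-concl}.
\end{rem}

The proof of Theorem~\ref{T-main} makes policy improvement carry out a classical
operation of descriptive set theory, the removal of the leaves of a tree. The
control acts only in countably many bounded regions, called gates, which are
arranged as the nodes of a tree. A closed gate diverts rare long excursions into
a trap, where they are held for a long time. The two actions are so nearly tied
at each gate that the comparison between them is decided by the states of the
gate's children: it stays closed exactly when one of them is closed. The initial
control can then encode an arbitrary tree.

Section~\ref{S-not} collects the assumptions and the facts that we quote. The
model is constructed in Section~\ref{S-model}, and Theorem~\ref{T-main} is
proved in Section~\ref{S-proof}. Section~\ref{S-1d} treats dimension one, and
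Section~\ref{S-concl} contains some consequences.

\section{Notation, Assumptions and Some Basic Facts}\label{S-not}

We write $\NN=\{1,2,\dotsc\}$, $\Ind$ for the indicator function, $B_r$ for the
open ball of radius $r$ about the origin, and $\tc_r$ for the first hitting time
of $\overline B_r$.

\subsection{Assumptions on the data}\label{S-data}

The functions $b$, $\sigma$ and $c$ are continuous, and locally Lipschitz in $x$
uniformly in $u$. Both $b$ and $\sigma$ grow at most linearly, and $a$ is
uniformly positive definite on each ball.

\subsection{Markov controls and the Poisson equation}\label{S-Markov}

For $v\in\Usm$ let $L^v$ be the generator under $v$ and let
$c_v(x)=c(x,v(x))$. The control $v$ is \emph{stable} if the diffusion is
positive recurrent. Its invariant probability measure $\mu_v$ then has a
positive density, and $\beta(v)=\int c_v\,\D\mu_v$. We use three standard facts.
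In them, functions belong to $W^{2,p}_{\mathrm{loc}}(\RR^d)$ with $p>d$.

\begin{enumerate}
\item[(F1)] If $v$ is stable and $\beta(v)<M^*$, then $L^vV+c_v=\beta(v)$ has
exactly one solution $V=\Psi^v$ which is bounded below and vanishes at the
origin. For $\abs{x}\ge r>0$ it satisfies
\[
\Psi^v(x)=\Exp^v_x\biggl[\int_0^{\tc_r}\bigl(c_v(X_t)-\beta(v)\bigr)\D t
+\Psi^v(X_{\tc_r})\biggr]\,.
\]
See \cite[Lemma~3.7.8 and (3.7.50)]{book} and \cite[Lemma~3.2]{Ari}.
\item[(F2)] If $V$ is bounded below and $L^vV+c_v\le\varrho-e$, with a constant
$\varrho<M^*$ and a function $e\ge0$, then $v$ is stable and
$\beta(v)+\int e\,\D\mu_v\le\varrho$. This follows from the Foster--Lyapunov
criterion, Dynkin's formula and the ergodic theorem.
\item[(F3)] There is a stable $v^*\in\Usm$ with $\beta(v^*)=\varrho^*$
\cite[Theorem~3.4.7]{book}.
\end{enumerate}

Interior elliptic estimates, Harnack's inequality and the maximum principle are
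used as in \cite{GT}.

\subsection{Trees}\label{S-trees}

A \emph{tree} is a set $S$ of finite sequences from $\NN$ which contains the
empty sequence $\langle\rangle$ and is closed under initial segments. Let $S'$
consist of $\langle\rangle$ and those members of $S$ which have a proper
extension in $S$. Put $S^{(0)}=S$ and $S^{(\xi+1)}=(S^{(\xi)})'$, and take
intersections at limit ordinals. The least $\xi$ with $S^{(\xi+1)}=S^{(\xi)}$ is
a countable ordinal, denoted by $\rk(S)$. We have
$S^{(\rk S)}=\{\langle\rangle\}$ if and only if $S$ is \emph{well founded}, that
is, has no infinite branch. In the space of trees with the product topology, the
well-founded trees do not form a Borel set \cite[Theorem~27.1]{Kechris}.

Every countable ordinal $\alpha$ is the rank of a well-founded tree. Indeed,
identify the ordinals below $\alpha$ with distinct natural numbers, and let $S$
consist of the strictly decreasing finite sequences of such ordinals. Then
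$S^{(\xi)}$ consists of those sequences all of whose entries are at least $\xi$.

We need a version in which every node is repeated infinitely often. Fix maps
$p\colon\NN\to\NN\cup\{0\}$ and $\iota\colon\NN\to\NN$ such that $p(n)<n$ and
every pair in $(\NN\cup\{0\})\times\NN$ equals $(p(n),\iota(n))$ for infinitely
many $n$. We call $n$ a \emph{child} of $p(n)$. Let $\pi(0)=\langle\rangle$, and
let $\pi(n)$ be $\pi(p(n))$ followed by $\iota(n)$. Every finite sequence is in
the range of $\pi$. For $A\subset\NN$ and a tree $S$ define
\[
A'\df\{n\in\NN: n\text{ has a child in }A\}\,,\qquad
A(S)\df\{n\in\NN:\pi(n)\in S\}\,.
\]
We call $A$ \emph{regular} if $A'\subset A$ and for every $n\in A$ there is
$m\in A$ with $m>n$ and $p(m)=p(n)$. Each $A(S)$ is regular. The map
$S\mapsto A(S)$ is injective, commutes with intersections, and satisfies
$A(S')=A(S)'$.

\section{Construction of the Model}\label{S-model}

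Until further notice $d=2$, $\Act=\{0,1\}$ and $a=I$. Fix a smooth
$c\colon\RR^2\to[0,1]$ with $c=0$ on $B_{1/2}$ and $c=1$ outside $B_1$. Thus
$M^*=1$. We use the coordinates $x=\E^s(\cos\theta,\sin\theta)$, in which
$\abs{x}^2\Delta=\partial_s^2+\partial_\theta^2$. Let $\phi$ be a smooth
non-decreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on
$[1,\infty)$.

The drift depends on an absolute constant $z_0\ge3$ and on positive parameters
$K_n$, $\eta_n$, $N_n$, $\ell_n$, $n\in\NN$. These are chosen in
Section~\ref{S-par}, and will satisfy
\begin{equation}\label{E-basic}
1\le K_n\le\E^{\ell_n}\,,\quad \eta_n\le2^{-n-5}\,,\quad N_n>2\,,\quad
\ell_1\ge2z_0+4\,,\quad \ell_{n+1}\ge8\ell_n\,.
\end{equation}
The $n$th gate lies near $s=3\ell_n$, and the $n$th trap near $s=6\ell_n$.

\subsection{Lanes and gates}

We first fix smooth functions $F_0,F_1,\dotsc$ on the circle, independently of
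all the parameters. Each has finitely many zeros, all simple. A zero $\vartheta$
with negative derivative is called a \emph{lane}, and we require the function to
equal $\vartheta-\theta$ near each of its lanes.

Let $F_0$ have a single lane $\theta_0$. Suppose that $F_{n-1}$ has been
defined, with $\theta_0,\dotsc,\theta_{n-1}$ among its lanes. At stage $n$ we
use the local coordinates
\[
y=\theta-\theta_{p(n)}\,,\qquad z=s-3\ell_n\,.
\]
Choose $h_n\in(0,1)$ such that $F_{n-1}=-y$ for $\abs{y}\le7h_n$. Obtain $F_n$
by modifying $F_{n-1}$ on $\abs{y}<2h_n$ so that it has exactly three lanes
there, namely
\[
\theta_n^-\df\theta_{p(n)}-h_n\,,\qquad\theta_{p(n)}\,,\qquad
\theta_n\df\theta_{p(n)}+h_n\,.
\]
The lanes of $F_n$ are thus $\theta_0,\dotsc,\theta_n$ and
$\theta_1^-,\dotsc,\theta_n^-$. Fix a decreasing sequence $r_n\in(0,h_n/4)$ such
that $F_m=\vartheta-\theta$ within distance $r_n$ of every lane $\vartheta$ of
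$F_m$, for all $m\le n$. In particular, the $r_n$-neighborhoods of the lanes of
$F_n$ are disjoint.

The $n$th \emph{gate} is the set $\Gamma_n\df\{g_n>0\}$, where
\[
g_n\df\phi(z)\bigl(1-\phi(z-1)\bigr)\,\phi\bigl(3-\abs{y}/h_n\bigr)\,.
\]
For $u\in\Act$ define a smooth function $G^u(s,\theta)$ as follows. It equals
$F_0$ for $s\le3\ell_1$, it equals $F_n$ for $3\ell_n+2\le s\le3\ell_{n+1}$, and
\[
G^u\df\bigl(1-\phi(z-1)\bigr)F_{n-1}+\phi(z-1)F_n-u\,h_ng_n
\qquad\text{for }0\le z\le2\,.
\]

Let $\vartheta$ be a lane of $F_{n-1}$. Its \emph{track} through stage $n$ under
the action $u$ is the constant function $\gamma(s)=\vartheta$, unless
$\vartheta=\theta_{p(n)}$ and $u=1$. In that case it is
$\gamma(s)=\theta_{p(n)}-h_n\phi(z)$, which ends on the lane $\theta_n^-$.
Considering the ranges $0\le z\le1$ and $1\le z\le2$ separately, we find
\begin{equation}\label{E-track}
G^u=\gamma(s)-\theta\qquad\text{if }\abs{\theta-\gamma(s)}\le r_n
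\text{ and }3\ell_{n-1}+2\le s\le3\ell_{n+1}\,,
\end{equation}
where $\ell_0\df0$.

Let $Q_n\df\{-1<z<z_0+1,\ \abs{y}<4h_n\}$. This box contains
$\overline\Gamma_n$. Define a gain $k(s,\theta)$ which equals $K_n$ on $Q_n$,
and equals $\E^{s/2}$ outside the larger boxes
$\{-2<z<z_0+2,\ \abs{y}<5h_n\}$. In between it is a convex combination of the
two, formed with a fixed smooth cutoff in $(z,y)$. For $\abs{x}\ge1/2$, except
in the traps defined below, the drift is given by
\begin{equation}\label{E-L}
\abs{x}^2L^u=\partial_s^2+\partial_\theta^2-4\partial_s+kG^u\partial_\theta
+(1-u)\sum_n\eta_ng_n\,\partial_s\,.
\end{equation}
We extend it smoothly to $B_{1/2}$, independently of $u$ and of the parameters.
The two actions differ only in the gates. Outside the traps we put
\[
\Phi\df\abs{x}^4+\tfrac14\abs{x}^2=\E^{4s}+\tfrac14\E^{2s}\,.
\]
Then
\begin{equation}\label{E-Phi}
L^u\Phi=-1+(1-u)\abs{x}^{-2}\sum_n\eta_ng_n\,\partial_s\Phi\,,
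\qquad\abs{x}\ge\tfrac12\,.
\end{equation}

\subsection{Traps}\label{S-traps}

We now alter the drift and $\Phi$ in a disc on the lane $\theta_n^-$, so that
\eqref{E-Phi} is preserved and the lane runs up a high peak of $\Phi$. Rotate
the plane so that $\theta_n^-=0$, put $R=\E^{6\ell_n}$, and write
$x=R(\mathbf e+q)$ with $\mathbf e=(1,0)$. Let $\varphi(q)=\phi(2-\abs{q})$ and
$P(q)=\abs{\mathbf e+q}^4$. For $q\ne0$ define
\[
H(q)\df1+4q_1\bigl(1-\varphi(q/a_2)\bigr)
+\bigl(P(q)-1-4q_1\bigr)\bigl(1-\varphi(q/a_1)\bigr)
-\nu\,\varphi(q/a_1)\log\abs{q}\,.
\]
The $n$th \emph{trap} is the disc $D_n\df\{\abs{q}<3a_1\}$.

The positive constants $a_1,\nu,a_2$ are chosen in this order. Since
$P-1-4q_1=O(\abs{q}^2)$, we can take $a_1<r_n/8$ so small that on $D_n$ the term
containing $P$ has gradient at most $1$, the terms other than the logarithmic
one have sum at least $\frac12$, and $P\le2$. Next take $\nu<a_1$ so small that
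the logarithmic term has gradient at most $1$ for $\abs{q}\ge a_1$. The gradient
of $4q_1(1-\varphi(q/a_2))$ is bounded independently of $a_2$, so we can take
$a_2<\nu/16$ such that it is less than $\nu/\abs{q}$ for $\abs{q}\le2a_2$.

Since $H=1+4q_1-\nu\log\abs{q}$ for $2a_2\le\abs{q}\le a_1$, the following hold
in $D_n\setminus\{q=0\}$.
\begin{enumerate}
\item[(i)] $H\ge\frac12$. Also $H=P$ for $\abs{q}\ge2a_1$, and
$H=1-\nu\log\abs{q}$ for $\abs{q}\le a_2$.
\item[(ii)] The only critical point of $H$ is $q^*=(\nu/4,0)$, and $H$ is
harmonic near it.
\item[(iii)] $\partial H/\partial q_1>0$ on the negative $q_1$-axis.
\end{enumerate}
Note also that $D_n\subset\{\abs{s-6\ell_n}<1,\ \abs{\theta}<r_n\}$.

By (i) and (iii) there are small $s_*>0$ and $r_*\in(0,r_n)$ such that
$\partial_sH>0$ on the sector $\{s\le6\ell_n-s_*,\ \abs{\theta}\le r_*\}$, while
the outer edge of this sector lies in $D_n$ and $H\ge N_n$ on that edge. Choose
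a smooth $\psi(q)\in[0,1]$ on $\overline D_n$ which equals $1$ on the sector and
for $\abs{q}\ge2a_1$, and whose support is a compact subset of
$\{q\ne0,\ \partial_sH>0\}$. Choose $a_3\in(0,a_2)$ such that $\psi=0$ for
$\abs{q}\le a_3$. In the variable $q$, none of these choices depends on
$\ell_n$.

In $D_n\setminus\{q=0\}$ set
\[
\Phi\df R^4H(q)+\tfrac14R^2\Bigl[\abs{\mathbf e+q}^2
\bigl(1-\varphi(q/a_1)\bigr)-\abs{q}^2\varphi(q/a_1)\Bigr]\,.
\]
With derivatives taken in $x$, we have $\Delta\Phi=-1$ in a fixed neighborhood
of $q^*$ and for $0<\abs{q}\le a_2$. For large $R$, $\nabla\Phi$ does not vanish
outside a smaller neighborhood of $q^*$, and $\partial_s\Phi>0$ on the support
of $\psi$. We may therefore define
\[
b_0\df-\frac{\Delta\Phi+1}{\abs{\nabla\Phi}^2}\,\nabla\Phi\,,\qquad
Y\df\partial_\theta-\frac{\partial_\theta\Phi}{\partial_s\Phi}\,\partial_s\,,
\]
with $b_0=0$ near $q^*$. For both actions we let
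\begin{equation}\label{E-Ltrap}
L\df\Delta+b_0\cdot\nabla-\abs{x}^{-2}\psi\,\E^{s/2}\theta\,Y
\qquad\text{in }D_n\,.
\end{equation}
This agrees with \eqref{E-L} for $\abs{q}\ge2a_1$. Since $Y\Phi=0$, we have
$L\Phi=-1$. As functions of $q$, the field $Rb_0$ and the coefficients of
$\psi Y$ are bounded, with each of their derivatives, uniformly for large $R$.

It remains to remove the pole. In the disc $\abs{q}\le a_3$, where so far
$L=\Delta$, we add the drift $\Lambda\nabla_x[E(\abs{q})]$, with
$E(t)=\phi(2-4t/a_3)$. As functions of $t=\abs{q}$, the smooth radial solutions
of $L\Phi=-1$ in this disc are given by
\[
t\,\Phi'(t)=-R^2\E^{-\Lambda E(t)}\int_0^t t'\,\E^{\Lambda E(t')}\,\D t'\,.
\]
Choose $\Lambda>0$ such that
$\int_0^\infty t\,(\E^{\Lambda E(t)}-1)\,\D t=\nu R^2$. Then
$\Lambda=O(\log R)$, and $t\,\Phi'(t)=-\nu R^4-\frac12R^2t^2$ for $t\ge a_3/2$.
Hence one of these solutions agrees with the previous $\Phi$ for
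$a_3/2\le\abs{q}\le a_3$, and we use it to redefine $\Phi$ in the disc.

The drift and $\Phi$ are now smooth on $\RR^2$, $\Phi\to\infty$ at infinity, and
\eqref{E-Phi} holds for all $\abs{x}\ge1/2$. In the region
$3\ell_n-2\le s\le3\ell_{n+1}-2$, the drift and its derivatives up to order $n$
are $O(\abs{x}^{-1/2})$, with constants independent of $\ell_n$ and of the
parameters of later stages. We shall take $\ell_n$ so large that they are at
most $1$. Then $b$ and each of its derivatives are bounded.

\subsection{Stability}

A constant is called \emph{absolute} if it depends neither on $z_0$, nor on the
parameters in \eqref{E-basic}, nor on the control.

\begin{lem}\label{L-Lyap}
There are absolute constants $C_1,C_2\ge1$ and a smooth function $\Lyap$ with
$\Phi\le\Lyap\le2\Phi$ such that
\begin{equation}\label{E-Lyap}
L^u\Lyap\le-1+C_1(1-c)\qquad\text{on }\RR^2\,,\quad u\in\Act\,.
\end{equation}
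Every $v\in\Usm$ is stable, with $1-\beta(v)\ge1/C_1$ and
$\Exp_x^v[\tc_1]\le2\Phi(x)$. The function
$T=(\Psi^v-\min\Psi^v)/(1-\beta(v))$ satisfies $0\le T\le C_2$ on
$\overline B_1$, and $T(x)=\Exp^v_x[\tc_1+T(X_{\tc_1})]$ for $\abs{x}\ge1$.
\end{lem}

\begin{IEEEproof}
On $\Gamma_n$ we have $2\Phi\le\partial_s\Phi\le4\Phi$ and
$\Phi\in I_n\df[\E^{12\ell_n},\E^{12\ell_n+9}]$. Since $22\sum_n\eta_n<1$, there
is a smooth concave function $\Xi$ on $[0,\infty)$ with $\Xi(t)=2t$ for $t\le1$,
$\Xi'\ge1$ everywhere, and $t\,\Xi''(t)\le-2\eta_n$ on $I_n$. Let
$\Lyap=\Xi(\Phi)$. By \eqref{E-Phi},
\[
\abs{x}^2L^u\Lyap\le-\abs{x}^2+8\eta_n\Phi+4\Phi^2\,\Xi''(\Phi)\le-\abs{x}^2
\qquad\text{on }\Gamma_n\,.
\]
Elsewhere in $\{\abs{x}\ge1/2\}$, the bound $L^u\Lyap\le-1$ follows from
concavity. In $B_{1/2}$ the data are fixed and $c=0$. This proves
\eqref{E-Lyap}. Stability and the bound on $\beta(v)$ follow from (F2) applied
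to $\Lyap/C_1$, and the bound on $\Exp_x^v[\tc_1]$ follows from Dynkin's
formula.

The representation of $T$ is (F1). It shows that the minimum of $\Psi^v$ is
attained in $\overline B_1$. Thus $T\ge0$ vanishes somewhere in $\overline B_1$,
and $\abs{L^vT}\le C_1$. As the drift in $B_2$ is fixed, Harnack's inequality
gives the constant $C_2$.
\end{IEEEproof}

Put $C_0\df2(1+C_2)$, and fix $z_0\ge3$ such that
\begin{equation}\label{E-z0}
2C_0\,\E^{-4(z_0-2)}\le\tfrac1{16}\,.
\end{equation}

\subsection{The normalized equation}

For $A\subset\NN$ let $v_A$ be the indicator function of
$\bigcup_{n\in A}\Gamma_n$. We call the gates in $A$ \emph{closed} and the
others \emph{open}. The drift under $v_A$ is smooth. Given a continuous function
$f$ on $\partial B_1$ with $0\le f\le C_2$, define for $\abs{x}\ge1$
\begin{equation}\label{E-T}
T(x)\df\Exp_x^{v_A}\bigl[\tc_1+f(X_{\tc_1})\bigr]\,,\qquad
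w\df\E^{-4s}(\Phi-T)\,.
\end{equation}
We also need truncations of these functions. Let $\tau^j$ be the exit time from
$\{s<2\ell_{j+1}\}$, and for $0\le s\le2\ell_{j+1}$ put
\[
T^j(x)\df\Exp_x^{v_A}\bigl[\tc_1\wedge\tau^j
+f(X_{\tc_1})\Ind\{\tc_1<\tau^j\}\bigr]\,,\qquad
w^j\df\E^{-4s}(\Phi-T^j)\,.
\]
Then $T^j\uparrow T$ and $0\le T\le2\Phi+C_2$. Both $T$ and $T^j$ solve
$L^{v_A}T=-1$. Consequently
\begin{equation}\label{E-bound}
\abs{\Phi-T}\le C_0\Phi\quad\text{for }\abs{x}\ge1\,,\qquad
\abs{w}\le C_0\quad\text{outside the traps.}
\end{equation}

Let $G$ equal $G^1$ on the closed gates and $G^0$ elsewhere, and define
\[
\cA\df\partial_s^2+\partial_\theta^2+4\partial_s+kG\,\partial_\theta\,,\qquad
\cE w\df4+\tfrac12\E^{-2s}-4w-\partial_sw=\E^{-4s}\partial_sT\,.
\]
Apart from the terms in $\eta_n$, the operator $\cA$ is the Doob transform of
\eqref{E-L} by $\E^{4s}$. Direct computation gives
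\begin{align}
\cA w&=\sum_{n\notin A}\eta_ng_n\,\cE w&&\text{outside the traps},\label{E-w}\\
(L^1-L^0)T&=\abs{x}^2g_n\bigl(K_nh_n\,\partial_\theta w-\eta_n\,\cE w\bigr)
&&\text{on }\Gamma_n\,.\label{E-switch}
\end{align}

In the coordinates $(z,y)$, the operator $\cA$ on $Q_n$ depends only on $n$,
$K_n$, and whether $n\in A$. By \eqref{E-bound}, \eqref{E-w} and interior
gradient estimates, there is a constant $J_n\ge1$, depending only on $n$ and
$K_n$, such that on $\Gamma_n$
\begin{equation}\label{E-J}
\abs{\cE w}\le J_n\,,\qquad\text{and}\qquad
\abs{w}+\abs{\partial_sw}+\abs{\partial_\theta w}\le J_n\sup_{Q_n}\abs{w}
\quad\text{if }n\in A\,.
\end{equation}
The relations \eqref{E-bound}, \eqref{E-w} and \eqref{E-J} hold for the
truncations as well, on their domains.

\begin{lem}\label{L-mono}
There are $\kappa_n,\delta_n>0$, depending only on $n$ and $K_n$, with the
following property. Suppose that $\tilde w\in C^2(Q_n)$ satisfies
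$\abs{\tilde w}\le C_0$, $\abs{\cA\tilde w}\le\delta_n$, and
\[
\tilde w(z,y)\le\tilde w(z,y')+\delta_n\quad\text{for }y\le y'\,,\qquad
\tilde w(z_0,h_n)-\tilde w(z_0,-h_n)\ge\tfrac12\,.
\]
Then $\partial_y\tilde w\ge\kappa_n$ on $\Gamma_n$.
\end{lem}

\begin{IEEEproof}
If not, take counterexamples with $\kappa_n=\delta_n=1/i$, $i\in\NN$. Along a
subsequence the operator is the same, and the functions converge in
$C^1_{\mathrm{loc}}(Q_n)$ to a smooth solution of $\cA\tilde w=0$. The function
$\zeta=\partial_y\tilde w$ is nonnegative, is not identically zero, and vanishes
at some point of $\overline\Gamma_n\subset Q_n$. It solves
$\cA\zeta+K_n(\partial_yG)\zeta=0$. This contradicts the strong maximum
principle for nonnegative solutions.
\end{IEEEproof}

Let $Z=(Z^1,Z^2)$ be the diffusion with generator $\cA$ on the whole
$(s,\theta)$-cylinder. The traps play no part in its definition. Its first
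component is a Brownian motion with drift $4$ and variance parameter $2$. By a
\emph{tube} we mean a set
$\{s_1\le s\le s_2,\ \abs{\theta-\gamma(s)}\le r_n\}$ on which
$G=\gamma(s)-\theta$, where $\gamma$ is a constant or a track.

\begin{lem}\label{L-Z}
Let $Z$ start at $(\bar s,\bar\theta)$, and let $l>0$. There is an absolute
constant $C_3$ such that the following hold.
\begin{enumerate}
\item[(a)] The probability that $Z^1$ ever reaches $\bar s-l$ is $\E^{-4l}$.
Also $\Exp\int_0^\infty g(Z^1_t)\,\D t\le\frac14\int_\RR g(s)\,\D s$ for every
measurable $g\ge0$.
\item[(b)] Suppose that $Z$ starts on the central curve of a tube on which
$k\ge\underline k(s)>0$. The probability that its first exit from the tube is
through the sides is at most
$C_3r_n^{-4}\int_{s_1}^{s_2}\D s/\underline k(s)$.
\item[(c)] Suppose that $G=F_n$ for $\abs{s-\bar s}\le l$. With probability at
least $1-C_3/l$, the component $Z^2$ hits a lane of $F_n$ before
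$\abs{Z^1-\bar s}$ reaches $l$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Part (a) is classical. For (b), put $\bar y=\theta-\gamma(s)$. Since $\gamma'$
and $\gamma''$ are bounded by absolute constants, in the tube we have
\[
\cA\bar y^4\le C\bar y^2-4k\bar y^4\le\frac{C^2}{16\,\underline k(s)}
\]
with an absolute constant $C$. Now apply Dynkin's formula and (a).

For (c), note that between two consecutive lanes $F_n$ has exactly one zero
$\theta^*$, and that $(\theta-\theta^*)F_n\ge0$ there. Hence
$\cA(\theta-\theta^*)^2\ge2$. The first time $\tau$ at which either of the two
events occurs therefore has mean at most $2\pi^2$. Since
$\Exp\abs{Z^1_\tau-\bar s}\le4\Exp\tau+(2\Exp\tau)^{1/2}$, the claim follows
from Markov's inequality.
\end{IEEEproof}

\subsection{Choice of the parameters}\label{S-par}

Put $\varepsilon_0=1$. At stage $n$ we make the following choices, in the order
listed.
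\begin{enumerate}
\item[(P1)] Take $K_n\ge1$ with
$2C_0C_3(z_0+4)\,r_n^{-4}K_n^{-1}\le\varepsilon_{n-1}/16$. This determines
$J_n$, $\kappa_n$ and $\delta_n$.
\item[(P2)] Take $\eta_n\in(0,2^{-n-5}]$ with
$\eta_nJ_n\le\min\{\varepsilon_{n-1}/16,\ \delta_n/4,\ K_nh_n\kappa_n/2\}$.
\item[(P3)] Put
$\varepsilon_n\df\min\{\varepsilon_{n-1}/16,\ \delta_n/10,\
\eta_n/(4K_nJ_n)\}$ and $N_n\df16C_0/\varepsilon_n$. Fix the shape of the trap,
in the variable $q$, as in Section~\ref{S-traps}.
\item[(P4)] Take $\ell_n$ large.
\end{enumerate}

To make (P4) precise, write $o_n(1)$ for a bound which tends to zero as
$\ell_n\to\infty$ when the earlier choices are held fixed, and which is
independent of $A$, $f$, $j$, the starting point, and all later choices. Such a
bound may involve $r_{n+1}$, since that number was fixed in advance. For each $n$
finitely many such bounds occur in Section~\ref{S-proof}. We take $\ell_n$ so
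large that each of them is at most $\varepsilon_n/2$, and that \eqref{E-basic}
and the requirements of Section~\ref{S-traps} are met.

\section{Proof of the Main Result}\label{S-proof}

Let $\Sigma_n$ be the set of points $(s,\vartheta)$ such that
$4\ell_n\le s\le5\ell_n$ and $\vartheta$ is a lane of $F_n$. These segments lie
between the $n$th gate and the $n$th trap. We first show that on each of them
$w$ is close to $0$ or to $1$. Given $A\subset\NN$, define $\chi_n$ on the lanes
of $F_n$ by
\[
\chi_n(\theta_n^-)=0\,,\qquad\chi_n(\theta_m^-)=1\quad(m<n)\,,\qquad
\chi_n(\theta_i)=
\begin{cases}0&\text{if $i$ has a child $m\in A$ with $m>n$,}\\
1&\text{otherwise.}\end{cases}
\]

\begin{lem}\label{L-trap}
For $4\ell_n\le s\le5\ell_n$ and $j\ge n$ we have
$\abs{w^j(s,\theta_n^-)}\le\varepsilon_n$.
\end{lem}

\begin{IEEEproof}
We use the notation of Section~\ref{S-traps}. Let
\[
\Omega\df\{\tfrac72\ell_n<s<6\ell_n-s_*\,,\ \abs{\theta}<r_*\}\,.
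\]
Neither $\Omega$ nor $D_n$ meets a gate, so $L(\Phi-T^j)=0$ in both. By
\eqref{E-bound}, $\abs{\Phi-T^j}\le2C_0R^4$ on $\partial D_n$, and hence
throughout $D_n$. On the outer edge of $\Omega$ we have $\Phi\ge N_nR^4/2$ for
large $\ell_n$, so $\abs{\Phi-T^j}\le4C_0\Phi/N_n$ there. By \eqref{E-bound}
again, $\abs{\Phi-T^j}$ is at most $C_0\E^{14\ell_n}$ on the inner edge and at
most $C_0\Phi$ on the sides.

In the rest of this proof $C$ denotes constants that may depend on the shape of
the trap, but not on $\ell_n$. In $\Omega$ the functions $\Phi$ and
$\partial_s\Phi$ lie between $\E^{4s}/C$ and $C\E^{4s}$, and
$\abs{\partial_\theta\Phi}\le C\Phi$. Also $\abs{x}^2L$ is the sum of
$\partial_s^2+\partial_\theta^2-\E^{s/2}\theta\,Y$ and first order terms with
coefficients bounded by $C$. Since $Y\theta=1$ and $L\Phi\le0$, we obtain
\begin{align*}
\abs{x}^2L(\theta^4\Phi)&\le\bigl(C\theta^2-4\E^{s/2}\theta^4\bigr)\Phi
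\le C\E^{-s/2}\Phi\le C\Phi^{7/8}\,,\\
\abs{x}^2L(\Phi^{7/8})&\le-\tfrac7{64}\Phi^{-9/8}(\partial_s\Phi)^2
\le-\Phi^{7/8}/C\,.
\end{align*}
For a suitable $C$, the right hand side of
\[
\abs{\Phi-T^j}\le C_0(\theta/r_*)^4\Phi+C\Phi^{7/8}+C_0\E^{14\ell_n}
+4C_0\Phi/N_n
\]
is therefore a supersolution in $\Omega$. The inequality holds on
$\partial\Omega$, and hence in $\Omega$. For $\theta=0$ and
$4\ell_n\le s\le5\ell_n$ it gives
$\abs{w^j}\le C\E^{-2\ell_n}+8C_0/N_n=o_n(1)+\varepsilon_n/2$.
\end{IEEEproof}

\begin{lem}\label{L-bits}
For every $A\subset\NN$ and $n\in\NN$ we have
$\abs{w-\chi_n}\le\varepsilon_n$ on $\Sigma_n$. If $A=\emptyset$, then in
addition $\sup_\theta\abs{w(\frac32\ell_n,\theta)-1}\to0$ as $n\to\infty$.
\end{lem}

\begin{IEEEproof}
\emph{Step 1: passage through one stage.}
Let $n\ge2$, and let $\tilde w$ be $w$, or $w^j$ with $j\ge n$. Suppose that
$\abs{\tilde w-\chi}\le\varepsilon_n$ on $\Sigma_n$ for some $\{0,1\}$-valued
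function $\chi$ of the lanes. Let $\vartheta$ be a lane of $F_{n-1}$, and let
$\vartheta'$ be the lane on which its track under the action $\Ind\{n\in A\}$
ends. We claim that
\begin{equation}\label{E-step}
\abs{\tilde w(\bar s,\vartheta)-\chi(\vartheta')}\le\varepsilon_{n-1}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] $4\ell_{n-1}\le\bar s\le5\ell_{n-1}$ and
$\vartheta\ne\theta_{n-1}^-$;
\item[(ii)] $\ell_n\le\bar s\le2\ell_n$.
\end{enumerate}

By \eqref{E-track}, the points within angular distance $r_n$ of the track, with
$\bar s-\frac12\ell_{n-1}\le s\le5\ell_n$, form a tube. In both cases it meets
no trap, and no gate other than $\Gamma_n$. On it $k=\E^{s/2}$, except in a
range of $s$ of length $z_0+4$, where $k\ge K_n$.

Start $Z$ at $(\bar s,\vartheta)$. Stop it when it exits the tube, or when it
first lies on a lane after $Z^1$ has reached $\frac92\ell_n$, whichever comes
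first. By Lemma~\ref{L-Z}, it stops in $\Sigma_n$ on the lane $\vartheta'$,
except on an event of probability at most
\[
\E^{-2\ell_{n-1}}+C_3r_n^{-4}\bigl(2\E^{-\ell_{n-1}}+(z_0+4)K_n^{-1}\bigr)
+2C_3/\ell_n\,.
\]
On that event we use the bound $\abs{\tilde w-\chi(\vartheta')}\le2C_0$. By
\eqref{E-J} and Lemma~\ref{L-Z}\,(a), the right hand side of \eqref{E-w}
contributes at most $\eta_nJ_n$ to Dynkin's formula. In view of (P1), the left
hand side of \eqref{E-step} is thus at most
\[
\varepsilon_n+\eta_nJ_n+\varepsilon_{n-1}/16+o_{n-1}(1)+o_n(1)
\le\varepsilon_{n-1}\,.
\]

\emph{Step 2: backward induction.}
Fix $j$, and let $\chi_n^j$ be defined like $\chi_n$, with
$A\cap\{1,\dotsc,j\}$ in place of $A$. We show that
$\abs{w^j-\chi^j_n}\le\varepsilon_n$ on $\Sigma_n$ for $n=j,j-1,\dotsc,1$. On
the lane $\theta_n^-$ this is Lemma~\ref{L-trap}.

For $n=j$ we have $\chi_j^j=1$ on every other lane. The tube of radius $r_j$
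about such a lane, for $\frac72\ell_j\le s\le2\ell_{j+1}$, meets no gate or
trap, and $k=\E^{s/2}$ on it. At its outer end $T^j=0$, so that
$w^j=1+\frac14\E^{-2s}$. Stopping $Z$ on exit from this tube and using
Lemma~\ref{L-Z}\,(a) and (b), we get $\abs{w^j-1}\le o_j(1)$ on the
corresponding segment of $\Sigma_j$.

The step from $n$ to $n-1$ is case (i) of \eqref{E-step}, because
$\chi^j_{n-1}(\vartheta)=\chi^j_n(\vartheta')$ for every lane
$\vartheta\ne\theta_{n-1}^-$ of $F_{n-1}$. Indeed, both sides vanish if
$\vartheta=\theta_{p(n)}$ and $n\in A$. In all other cases
$\vartheta'=\vartheta$ and the two definitions agree.

As $j\to\infty$ we have $w^j\to w$, and $\chi^j_n=\chi_n$ for large $j$. This
proves the first assertion.

\emph{Step 3: the case $A=\emptyset$.}
Now all tracks are constant, and $\chi_n=1$ on the lanes of $F_{n-1}$. By case
(ii) of \eqref{E-step}, $\abs{w-1}\le\varepsilon_{n-1}$ on these lanes for
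$\ell_n\le s\le2\ell_n$. In this band $\cA w=0$ and $G=F_{n-1}$. Hence
Lemma~\ref{L-Z}\,(c) gives
$\abs{w(\frac32\ell_n,\theta)-1}\le\varepsilon_{n-1}+4C_0C_3/\ell_n$ for all
$\theta$.
\end{IEEEproof}

The next lemma identifies the policy improvement step.

\begin{lem}\label{L-gate}
Let $A$ be regular, and let $T$ be as in \eqref{E-T}. On $\Gamma_n$ we have
\begin{equation}\label{E-gate}
(L^1-L^0)T\le-\eta_ng_n\quad\text{if }n\in A'\,,\qquad
(L^1-L^0)T\ge\eta_ng_n\quad\text{if }n\notin A'\,.
\end{equation}
The same holds for $\Psi^{v_A}$, with $\eta_n/C_1$ in place of $\eta_n$. In
particular, every selector for $\Psi^{v_A}$ agrees with $v_{A'}$ on all the
gates.
\end{lem}

\begin{IEEEproof}
By Lemma~\ref{L-Lyap} it suffices to prove \eqref{E-gate}. The strip
$\{2\ell_n<s<5\ell_n,\ \abs{y}<6h_n\}$ meets no trap, and no gate other than
$\Gamma_n$. Start $Z$ at a point $(z,y)$ of $Q_n$. Let $\tau$ be the first time
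at which $Z$ either exits the strip, or lies on a lane after $Z^1$ has reached
$\frac92\ell_n$.

For $5h_n\le\abs{y}\le6h_n$ we have $kG=-\E^{s/2}y$. Therefore
$\cA(\abs{y}-5h_n)_+^4\le9\E^{-s/2}$ in the strip, and the probability of
exiting through its sides is $o_n(1)$. Together with Lemma~\ref{L-Z}\,(a) and
(c), this shows that with probability $1-o_n(1)$ the point $Z_\tau$ lies in
$\Sigma_n$, on one of the lanes $\theta_n^-$, $\theta_{p(n)}$, $\theta_n$.
Dynkin's formula and Lemma~\ref{L-bits} yield
\begin{equation}\label{E-rep}
\Bigl|w(z,y)-\Exp\bigl[\chi_n(Z^2_\tau);\,Z_\tau\in\Sigma_n\bigr]\Bigr|
\le2\varepsilon_n+\eta_nJ_n\Ind\{n\notin A\}\,.
\end{equation}

Suppose first that $n\in A'$. Then $\chi_n(\theta_n)=0$. Since $A$ is regular,
we also have $n\in A$ and $\chi_n(\theta_{p(n)})=0$. Thus $\chi_n$ vanishes on
all three lanes, and $\abs{w}\le2\varepsilon_n$ on $Q_n$ by \eqref{E-rep}. By
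\eqref{E-J} and (P3), on $\Gamma_n$ we have
$K_nh_n\abs{\partial_\theta w}\le\eta_n$ and $\cE w\ge2$. The first inequality
in \eqref{E-gate} now follows from \eqref{E-switch}.

Suppose next that $n\notin A'$. Then $\chi_n(\theta_n^-)=0$ and
$\chi_n(\theta_n)=1$, so $\chi_n$ is non-decreasing across the three lanes. We
verify the hypotheses of Lemma~\ref{L-mono} for $w$. By \eqref{E-w},
\eqref{E-J} and (P2), we have $\abs{\cA w}\le\delta_n$ on $Q_n$.

Run two copies of $Z$ with the same driving noise from points $(z,y)$ and
$(z,y')$ of $Q_n$, where $y\le y'$. Their first components coincide. Their
second components, lifted to $\RR$, remain ordered by pathwise uniqueness. By
Lemma~\ref{L-Z}\,(b), with probability $1-o_n(1)$ each copy stays, after its own
time $\tau$, within $r_n$ of the lane it has hit until $Z^1$ leaves
$[4\ell_n,5\ell_n]$. Since $r_n<h_n/4$, comparison at the later of the two
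stopping times shows that the two lanes are ordered in the same way as $y$ and
$y'$, with probability $1-o_n(1)$. Hence, by \eqref{E-rep},
\[
w(z,y)-w(z,y')\le4\varepsilon_n+2\eta_nJ_n+o_n(1)\le\delta_n\,.
\]

Finally, start $Z$ at $(z_0,\pm h_n)$, and consider the tube of radius $r_n$
about the corresponding lane, for $3\ell_n+2\le s\le5\ell_n$. Arguing as in
Step~1 of the proof of Lemma~\ref{L-bits}, and using \eqref{E-z0} and (P1), we
see that $\abs{w(z_0,h_n)-1}$ and $\abs{w(z_0,-h_n)}$ are at most
\[
\varepsilon_n+\tfrac1{16}+\tfrac1{16}+o_n(1)\le\tfrac14\,.
\]

Lemma~\ref{L-mono} now gives $\partial_\theta w\ge\kappa_n$ on $\Gamma_n$. By
\eqref{E-J} and (P2),
\[
K_nh_n\,\partial_\theta w-\eta_n\,\cE w\ge K_nh_n\kappa_n-\eta_nJ_n\ge\eta_n\,.
\]
By \eqref{E-switch} this proves the second inequality in \eqref{E-gate}.
\end{IEEEproof}

By Lemma~\ref{L-gate}, $(\Psi^{v_A},\beta(v_A))$ solves \eqref{E-HJB} for every
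regular $A$ with $A'=A$. Only one of these solutions is optimal.

\begin{lem}\label{L-opt}
We have $\beta(v_\emptyset)=\varrho^*$, and $\beta(v_A)>\varrho^*$ for every
nonempty $A\subset\NN$.
\end{lem}

\begin{IEEEproof}
Let $V=\Psi^{v_\emptyset}-\min\Psi^{v_\emptyset}$ and
$\bar\varrho=\beta(v_\emptyset)$. By Lemma~\ref{L-gate},
$L^uV+c=\bar\varrho+u\,e$, where the function $e\ge0$ is positive on the gates.
By Lemma~\ref{L-Lyap} and the second assertion of Lemma~\ref{L-bits},
$V/\Lyap\to0$ uniformly on the circles $s=\frac32\ell_n$ as $n\to\infty$.

Fix a ball $B\supset B_1$, and let $\epsilon>0$ be so small that
$V-\epsilon\Lyap\ge-1$ on $B$. There is a circle surrounding $B$ on which
$V-\epsilon\Lyap<-2$. Let $\Upsilon$ be a smooth convex function which is
constant on $(-\infty,-2]$ and has slope $1$ on $[-1,\infty)$. Define
$\tilde V=\Upsilon(V-\epsilon\Lyap)$ inside the circle, and
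$\tilde V=\Upsilon(-2)$ outside it. Then $\tilde V$ is smooth and is constant
outside a compact set. By convexity and \eqref{E-Lyap}, inside the circle
\[
L^u\tilde V\ge\Upsilon'(V-\epsilon\Lyap)\,
\bigl(\bar\varrho-c+u\,e-\epsilon C_1\bigr)\,.
\]
The first factor lies in $[0,1]$ and equals $1$ on $B$, while $c=1>\bar\varrho$
outside $B$. Therefore
\begin{equation}\label{E-sub}
L^u\tilde V+c\ge\bar\varrho+u\,e\,\Ind_B-\epsilon C_1
\qquad\text{on }\RR^2\,,\quad u\in\Act\,.
\end{equation}
Apply It\^o's formula and let $\epsilon\downarrow0$. It follows that
\eqref{E-avg} is at least $\bar\varrho$ under every admissible control, and that
$\beta(v_A)\ge\bar\varrho+\int_Bv_A\,e\,\D\mu_{v_A}$. The integral is positive
if $B$ contains a closed gate.
\end{IEEEproof}

We can now describe the whole recursion. Since the two actions coincide outside
the gates, we identify controls that agree on the gates.

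\begin{thm}\label{T-tree}
In the model of Section~\ref{S-model}, let $S$ be a tree and $v_0=v_{A(S)}$.
Whichever selectors are used, all the limits in Definition~\ref{D-PIA} exist,
and $v_\xi=v_{A(S^{(\xi)})}$ for every countable ordinal $\xi$. The length of
the recursion is $\rk(S)$. Its terminal value is $\varrho^*$ if and only if $S$
is well founded.
\end{thm}

\begin{IEEEproof}
Write $A_\xi=A(S^{(\xi)})$, and let $T_\xi$ be the function in \eqref{E-T} with
$A=A_\xi$ and $f=0$. We prove by transfinite induction that $v_\xi=v_{A_\xi}$,
and that $\varrho_\xi$ and $T_\xi$ are non-increasing in $\xi$.

At a successor step, Lemma~\ref{L-gate} gives $v_{\xi+1}=v_{A_{\xi+1}}$. It also
gives $L^{v_{\xi+1}}T_\xi\le-1$ for $\abs{x}>1$, whence $T_{\xi+1}\le T_\xi$.
Moreover $L^{v_{\xi+1}}V_\xi+c\le\varrho_\xi$, with strict inequality on the
gates in $A_\xi\setminus A_{\xi+1}$. By (F2), $\varrho_{\xi+1}\le\varrho_\xi$,
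and
\begin{equation}\label{E-strict}
\varrho_{\xi+1}=\varrho_\xi\quad\Longleftrightarrow\quad A_{\xi+1}=A_\xi\,.
\end{equation}

Let $\lambda$ be a countable limit ordinal, and put
$\hat\varrho_\lambda=\lim_{\xi<\lambda}\varrho_\xi$. A ball meets only finitely
many gates, so on any given ball $v_\xi=v_{A_\lambda}$ for all sufficiently
large $\xi<\lambda$. The decreasing limit of the $T_\xi$ is thus a nonnegative
solution of $L^{v_{A_\lambda}}T=-1$ in $\{\abs{x}>1\}$. Hence it dominates
$T_\lambda$.

By Lemma~\ref{L-Lyap},
\[
-C_2\le V_\xi\le2\Phi+C_2\quad\text{on }\RR^2\,,\qquad
\abs{V_\xi-(1-\varrho_\xi)T_\xi}\le C_2\quad\text{for }\abs{x}\ge1\,.
\]
The first bound and elliptic estimates show that $\{V_\xi\}$ is relatively
compact in $C^1_{\mathrm{loc}}(\RR^2)$. Each limit point $\hat V$ as
$\xi\uparrow\lambda$ is bounded below, vanishes at the origin, and solves
\begin{equation}\label{E-limit}
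L^{v_{A_\lambda}}\hat V+c=\hat\varrho_\lambda\,.
\end{equation}
By the second bound and the convergence of $T_\xi$, the difference of two limit
points is bounded. It is harmonic for a recurrent diffusion, so it is constant,
and hence zero. Thus $\hat V_\lambda$ exists.

For each $n$ and all sufficiently large $\xi<\lambda$, we have $n\in A_\xi'$ if
and only if $n\in A_\lambda$. The inequalities of Lemma~\ref{L-gate} are uniform
in $A$, so they pass to the limit and show that $v_\lambda=v_{A_\lambda}$. By
\eqref{E-limit} and (F2), $\varrho_\lambda\le\hat\varrho_\lambda$. This
completes the induction.

By \eqref{E-strict} the length is $\rk(S)$. By Lemma~\ref{L-opt} the terminal
value is $\varrho^*$ exactly when $A_{\rk(S)}$ is empty, that is, when $S$ is
well founded.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T-main}]
Let $d=2$. The regularity of the data was established in Section~\ref{S-traps},
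and the assertions on stability in Lemma~\ref{L-Lyap}. Part (a) follows by
applying Theorem~\ref{T-tree} to a well-founded tree of rank $\alpha$.

The restriction of $v_{A(S)}$ to a ball depends only on which of finitely many
sequences belong to $S$. Hence $S\mapsto v_{A(S)}$ is a continuous map into
$\Usm$. By Theorem~\ref{T-tree}, the preimage of the set in part (b), under
either reading, is the set of well-founded trees. As this set is not Borel, part
(b) follows.

For $d\ge3$ write $x=(x',x'')\in\RR^2\times\RR^{d-2}$. Let $X'$ follow the
planar model, and let $X''$ have the uncontrolled drift
$-d\,x''/(1+\abs{x''}^2)$. The process $X''$ is positive recurrent, with
invariant density proportional to $(1+\abs{x''}^2)^{-d/2}$. Choose a smooth
$c''\colon\RR^{d-2}\to[0,1]$ which equals $1$ outside a compact set, and which
vanishes on a ball so large that its mean $\beta''$ is less than $1/C_1$. Let
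$\Psi''$ be the associated relative value function.

For the running cost $c(x')+c''(x'')$ we have $M^*=1$. Applying (F2) to
$\Lyap(x')/C_1+\Psi''(x'')$, we see that every $v\in\Usm$ is stable, with
$\beta(v)\le1-1/C_1+\beta''<1$. By (F1), the relative value function of
$v_A(x')$ is $\Psi^{v_A}(x')+\Psi''(x'')$, and its average cost is the planar
one plus $\beta''$. By \eqref{E-sub} the optimal value is also increased by
$\beta''$. Thus Theorem~\ref{T-tree} holds for this model, and (a) and (b)
follow as before.
\end{IEEEproof}

\section{The One-Dimensional Case}\label{S-1d}

Meyn \cite[Theorem~4.4]{Meyn} showed that the iterates $V_k$ are monotone up to
constants and factors tending to one. In dimension one the same is true of their
derivatives outside a compact set, and this forces optimality of the limit.

\begin{IEEEproof}[Proof of Theorem~\ref{T-1d}]
Write $c_k=c_{v_k}$ and $e_k\df\varrho_k-L^{v_{k+1}}V_k-c_{k+1}\ge0$. By (F2),
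every $v_k$ is stable and
\begin{equation}\label{E-ek}
\int e_k\,\D\mu_{v_{k+1}}\le\varrho_k-\varrho_{k+1}\,.
\end{equation}
Let $\hat\varrho=\lim_k\varrho_k$. Choose $\epsilon,R>0$ such that
$c\ge\varrho_0+\epsilon$ for $\abs{x}\ge R$, and put
\[
m_k(x)\df\exp\int_0^x\frac{b(y,v_k(y))}{a(y)}\,\D y\,.
\]
The density of $\mu_{v_k}$ is proportional to $m_k/a$, and
$\mu_{v_k}([-R,R])\ge\epsilon/(\varrho_0+\epsilon)$. These densities are
therefore bounded away from zero on compact sets, uniformly in $k$. By
\eqref{E-ek}, $e_k\to0$ in $L^1_{\mathrm{loc}}(\RR)$.

Next we have
\begin{equation}\label{E-flux}
m_k(x)V_k'(x)=\int_x^\infty(c_k-\varrho_k)\frac{m_k}{a}\,\D y
=-\int_{-\infty}^x(c_k-\varrho_k)\frac{m_k}{a}\,\D y\,.
\end{equation}
Indeed, this formula defines a solution of the Poisson equation which increases
on $[R,\infty)$ and decreases on $(-\infty,-R]$, and (F1) applies.

Integrate the inequality $(m_{k+1}V_k')'\le(\varrho_k-c_{k+1})m_{k+1}/a$, and
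use that $V_k'>0$ on $[R,\infty)$. This gives
\[
m_{k+1}(x)V_k'(x)\ge\int_x^\infty(c_{k+1}-\varrho_k)\frac{m_{k+1}}{a}\,\D y\,,
\qquad x\ge R\,.
\]
On $[R,\infty)$ we have $c_{k+1}-\varrho_k\ge\epsilon$, so comparison with
\eqref{E-flux} yields
\[
V_{k+1}'\le\Bigl(1+\frac{\varrho_k-\varrho_{k+1}}{\epsilon}\Bigr)V_k'\,.
\]
The same argument applies on $(-\infty,-R]$. Hence
$\abs{V_k'}\le C\abs{V_0'}$ for $\abs{x}\ge R$, with
$C=\E^{\varrho_0/\epsilon}$.

Let $v^*$ be as in (F3), and define $m_*$ and $c_*$ accordingly. Since $v_{k+1}$
is a selector for $V_k$, we have
$(m_*V_k')'\ge(\varrho_k-e_k-c_*)m_*/a$. Integrate over an interval
$[x_-,x_+]\supset[-R,R]$ and let $k\to\infty$, to obtain
\begin{equation}\label{E-1d}
\int_{x_-}^{x_+}(\hat\varrho-c_*)\frac{m_*}{a}\,\D y
\le C\,m_*(x_+)\abs{V_0'(x_+)}+C\,m_*(x_-)\abs{V_0'(x_-)}\,.
\end{equation}

We claim that $m_*\abs{V_0'}$ has lower limit zero at $+\infty$. Otherwise
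$m_*V_0'\ge\delta>0$ on some half-line, and there
\[
-\bigl(\log(m_0V_0')\bigr)'=\frac{c_0-\varrho_0}{aV_0'}
\le\frac{\sup c}{\delta}\,\frac{m_*}{a}\,.
\]
The right hand side is integrable because $v^*$ is stable. This is impossible,
since $m_0V_0'\to0$ by \eqref{E-flux}. The lower limit at $-\infty$ is zero for
the same reason. Letting $x_\pm\to\pm\infty$ in \eqref{E-1d} along suitable
sequences, we conclude that $\hat\varrho\le\beta(v^*)=\varrho^*$.

If $\varrho_{k+1}=\varrho_k$ for some $k$, then $e_k=0$ a.e.\ by \eqref{E-ek}.
Then \eqref{E-1d} holds with $\varrho_k$ in place of $\hat\varrho$, and so
$\varrho_k=\varrho^*$.
\end{IEEEproof}

\section{Concluding Remarks}\label{S-concl}

In \cite{Ari} a solution $(V,\varrho)$ of \eqref{E-HJB}, with $V$ bounded below
and $\varrho<M^*$, is called \emph{compatible} if some selector for $V$ has
average cost $\varrho$. Theorem~1.1 of that paper states that for bounded costs
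a compatible pair has $\varrho=\varrho^*$. In our model the tree of all finite
sequences satisfies $S'=S$, and by Lemmas~\ref{L-gate} and~\ref{L-opt} it gives
a compatible pair with $\varrho>\varrho^*$. The step in \cite{Ari} that does not
go through is the appeal to Dini's theorem. It requires the limit function to be
continuous at discount rate zero, and that continuity is what has to be proved.
For $d=1$ the statement is true: start the PIA at the selector in question and
use the last assertion of Theorem~\ref{T-1d}.

The recursion in Theorem~\ref{T-tree} also exhibits the loss of tightness that
is envisaged in \cite[Section~IV]{Ari}. At every limit ordinal $\lambda<\rk(S)$,
the pair $(\hat V_\lambda,\hat\varrho_\lambda)$ solves \eqref{E-HJB} and
$\varrho_\lambda<\hat\varrho_\lambda$. For if equality held, then
\eqref{E-limit} and (F1) would give $\hat V_\lambda=V_\lambda$, and the
recursion would stop at $\lambda$. Hence the invariant measures of the iterates
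are not tight, although \eqref{E-Lyap} holds for all controls. This is at
variance with the assertion in \cite{AB10} that stability of all stationary
Markov controls implies tightness. No result of that kind is used in our proofs.

Finally, the conclusions do not depend on the control set being discrete. The
inequalities \eqref{E-Lyap} and \eqref{E-sub} are affine in $u$, and
\eqref{E-gate} singles out an endpoint as the only minimizer on each gate.
Theorem~\ref{T-tree} therefore remains valid for $\Act=[0,1]$, with the drift
extended affinely in $u$.

\begin{thebibliography}{99}

\bibitem{Ari}
A.~Arapostathis, ``On the non-uniqueness of solutions to the average cost HJB
for controlled diffusions with near-monotone costs,'' arXiv:1309.6307, 2013.

\bibitem{Meyn}
S.~P. Meyn, ``The policy iteration algorithm for average reward Markov decision
processes with general state space,'' \emph{IEEE Trans. Automat. Control},
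vol.~42, no.~12, pp. 1663--1680, 1997.

\bibitem{OneFest}
A.~Arapostathis, ``On the policy iteration algorithm for nondegenerate
controlled diffusions under the ergodic criterion,'' in \emph{Optimization,
Control, and Applications of Stochastic Systems}. New York:
Birkh\"auser/Springer, 2012, pp. 1--12.

\bibitem{book}
A.~Arapostathis, V.~S. Borkar, and M.~K. Ghosh, \emph{Ergodic Control of
Diffusion Processes}. Cambridge: Cambridge University Press, 2011.

\bibitem{ABK}
A.~Arapostathis, V.~S. Borkar, and K.~Suresh Kumar, ``Convergence of the
relative value iteration for the ergodic control problem of nondegenerate
diffusions under near-monotone costs,'' arXiv:1303.0618, 2013.

\bibitem{AMV}
S.~Anulova, H.~Mai, and A.~Veretennikov, ``Yet again on iteration improvement
for averaged expected cost control for 1D ergodic diffusions,''
arXiv:1812.10665, 2018.

\bibitem{Dekker}
R.~Dekker, ``Counter examples for compact action Markov decision chains with
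average reward criteria,'' \emph{Comm. Statist. Stochastic Models}, vol.~3,
pp. 357--368, 1987.

\bibitem{MS}
A.~Maitra and W.~Sudderth, ``The optimal reward operator in negative dynamic
programming,'' \emph{Math. Oper. Res.}, vol.~17, no.~4, pp. 921--931, 1992.

\bibitem{Yu}
H.~Yu, ``On convergence of value iteration for a class of total cost Markov
decision processes,'' arXiv:1411.1459, 2014.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of
Second Order}, 2nd~ed. Berlin: Springer-Verlag, 1983.

\bibitem{Kechris}
A.~S. Kechris, \emph{Classical Descriptive Set Theory}. New York:
Springer-Verlag, 1995.

\bibitem{AB10}
A.~Arapostathis and V.~S. Borkar, ``Uniform recurrence properties of controlled
diffusions and applications to optimal control,'' \emph{SIAM J. Control Optim.},
vol.~48, no.~7, pp. 4181--4223, 2010.

\end{thebibliography}
\end{document}
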